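# Multiple Scattering Improves Super-Resolution: Exact Noise Exponent for Generic 3-D Clusters of Many Point Scatterers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how noise is amplified when $M$ point scatterers, clustered at a sub-wavelength scale $\epsilon$ in 3-D space, are localized from a single-frequency multistatic data matrix. The number $M$ is known, the cluster is generic, its scattering lengths are proportional to $\epsilon$, and the arrays have enough elements in general position. Under the Foldy-Lax model, the local minimax error relative to the cluster size has order $\min\{1,\mathrm{SNR}^{-1/2}\epsilon^{-\gamma}\}$ as $\epsilon\to0$. We find $\gamma$ exactly for $M\ge39$ lossless scatterers and for $M\ge110$ scatterers with complex coefficients. It grows as $M^{1/4}$, whereas under the Born model every estimator has an exponent of order at least $M^{1/3}$. Multiple scattering therefore improves the resolution law itself. Time-Reversal MUSIC does not share this gain: its first-order error has the same exponent, about $2\sqrt M$, under both models.

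*Notation.* $(\cdot)^T$, $(\cdot)^\dagger$, $(\cdot)^*$ and $(\cdot)^-$ stand for transpose, Hermitian transpose, conjugate and pseudo-inverse. The norm is Euclidean or Frobenius, and $j^2=-1$. Positive constants $c,C$ do not depend on $\epsilon$ or on the noise level, and $f\asymp g$ means $cg\le f\le Cg$. The symbol $O(\epsilon^i)$ means $\epsilon^i$ times a function that is real-analytic in $\epsilon$ and the parameters, also at $\epsilon=0$. "Generic" means outside a closed set of measure zero.

## I. Introduction

Time-Reversal (TR) imaging locates objects by propagating a recorded field back through a model of the medium. At one frequency, the data form the Multistatic Data Matrix (MDM), with one entry for each Transmit-Receive (Tx-Rx) pair. TR Multiple Signal Classification (TR-MUSIC) processes the noise subspaces of this matrix [1], [2]. It resolves scatterers below the diffraction limit, and it applies unchanged to the Born Approximated (BA) model and to the Foldy-Lax (FL) model of multiple scattering. Following the Mean Squared Error (MSE) study [3], Ciuonzo and Salvo Rossi [4] obtained the law of its null spectrum at high Signal-to-Noise Ratio (SNR). Their formulas have the same form under both models. This raises the question of whether the indifference to multiple scattering belongs to the data or only to the algorithm.

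It has been argued that multiple scattering carries sub-wavelength information to the far field [5], [6], and the argument has been disputed [7]. Cramér-Rao Bounds (CRBs) for the two models were compared on particular geometries in [8], [9].

Sharp resolution laws are available mainly for linear models. For $M$ sources on a line, the error relative to the cluster size has exponent $2M-1$ [10]; see [11] for MUSIC and [12] for Bayes risks. In $\mathbb R^p$, Diab and Batenkov [13] showed that the conditioning of a generic cluster is governed by a polynomial degree of order $M^{1/p}$. For the FL model, the recent guarantees [14], [15] assume separated scatterers, while [16] treats three coalescing interactions of a biharmonic model. We know of no proof that multiple scattering lowers the resolution exponent.

In this paper we give such a proof, for scalar waves and generic 3-D clusters of sufficiently many scatterers, and we compute the FL exponent. The core is a nonlinear counterpart of the Alexander-Hirschowitz theorem [17]. Beyond a small explicit degree, the low-order multipole responses determine a generic cluster locally as soon as they are as numerous as the unknowns. One further degree determines it globally. We then use the null-spectrum law of [4] to measure how far TR-MUSIC is from this limit.

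Sec. II introduces the model and the tools. Sec. III contains the resolution analysis, Sec. IV gives examples, and Sec. V concludes. The proof of the core theorem follows as supplementary material.

## II. System Model

We take the wavenumber equal to one and use the Green function $\mathcal G(\mathbf x,\mathbf x')=e^{j\|\mathbf x-\mathbf x'\|}/\|\mathbf x-\mathbf x'\|$ in $\mathbb R^3$. The Tx and Rx arrays are fixed finite sets of points away from the origin. Their Green vectors are $\mathbf g_t(\mathbf x)$ and $\mathbf g_r(\mathbf x)$. The $M$ scatterers lie at $\mathbf x_k=\epsilon\mathbf z_k$, and we observe

$$\mathbf K_n=\mathbf K+\mathbf W,\qquad \mathbf K=\mathbf G_r\mathbf M\mathbf G_t^T .\tag{1}$$

Here $\mathbf G_r$ and $\mathbf G_t$ have columns $\mathbf g_r(\mathbf x_k)$ and $\mathbf g_t(\mathbf x_k)$. The entries of $\mathbf W$ are independent $\mathcal N_{\mathbb C}(0,\sigma_w^2)$ variables. The two scattering models are

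$$\text{FL: }\ \mathbf M=[\operatorname{diag}^{-1}(\boldsymbol\tau)-\mathbf S]^{-1},\quad \frac1{\tau_k}=\frac1{\epsilon t_k}-j;\qquad\quad \text{BA: }\ \mathbf M=\epsilon\operatorname{diag}(\mathbf t),\tag{2}$$

where $\mathbf S$ has off-diagonal entries $\mathcal G(\mathbf x_k,\mathbf x_l)$ and zero diagonal. Thus BA is the part of FL that is linear in $\mathbf t$.

The strengths $t_k$ lie in $\mathbb F=\mathbb R$ or $\mathbb F=\mathbb C$. Real strengths describe lossless scatterers, the term $-j$ being required by energy conservation. Complex strengths reparametrize the complex coefficients $\tau_k$ of [4]. We set

$$\nu\triangleq\dim_{\mathbb R}\mathbb F,\qquad d\triangleq3+\nu,$$

so the unknown $\boldsymbol\theta=(\mathbf z_{1:M},\mathbf t)$ has $dM$ real components.

The scaling (2) shrinks the scatterers together with their spacing, which keeps the level of multiple scattering of order one. Indeed $\mathbf M=\epsilon(\mathbf B+O(\epsilon))$, where

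$$\mathbf B=[\operatorname{diag}^{-1}(\mathbf t)-\mathbf S_0]^{-1}\ \ \text{(FL)},\qquad \mathbf B=\operatorname{diag}(\mathbf t)\ \ \text{(BA)},$$

and $\mathbf S_0$ has off-diagonal entries $1/\|\mathbf z_k-\mathbf z_l\|$ and zero diagonal. Let $\Omega$ be the set of $\boldsymbol\theta$ with distinct positions and nonzero strengths for which this inverse exists.

We put $\rho\triangleq\epsilon^2/\sigma_w^2$. For generic $\boldsymbol\theta$ we have $\|\mathbf K\|\asymp\epsilon$, so $\rho\asymp\mathrm{SNR}$. Errors are measured relative to the cluster size, with a minimum over relabellings $\pi$:

$$\mathrm{MSE}\triangleq\mathbb E\Big\{\min_\pi\sum_k\|\hat{\mathbf z}_{\pi(k)}-\mathbf z_k\|^2\Big\}.$$

### A. TR-MUSIC Spatial Spectrum

Let $\widetilde{\mathbf U}_n,\widetilde{\mathbf V}_n$ be orthonormal bases of the left and right noise subspaces of $\mathbf K_n$, and $\mathbf U_n,\mathbf V_n$ those of $\mathbf K$. With bars denoting unit-norm vectors, the Rx mode, Tx mode and generalized null spectra are

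$$\mathcal P_r=\|\widetilde{\mathbf U}_n^\dagger\bar{\mathbf g}_r(\mathbf x)\|^2,\qquad \mathcal P_t=\|\widetilde{\mathbf V}_n^\dagger\bar{\mathbf g}_t^*(\mathbf x)\|^2,\qquad \mathcal P_{tr}=\mathcal P_r+\mathcal P_t .$$

By [4], to first order in $\mathbf W$, the two vectors inside the norms at $\mathbf x=\mathbf x_k$ are independent, zero-mean, proper Gaussian vectors. Their covariances are $\sigma_w^2v_r\mathbf I$ and $\sigma_w^2v_t\mathbf I$, where

$$v_r=\|\mathbf K^-\bar{\mathbf g}_r(\mathbf x_k)\|^2,\qquad v_t=\|(\mathbf K^-)^\dagger\bar{\mathbf g}_t^*(\mathbf x_k)\|^2 .$$

Define $\boldsymbol\Gamma_r$ by $\boldsymbol\delta^T\boldsymbol\Gamma_r\boldsymbol\delta=\|\mathbf U_n^\dagger\partial_{\boldsymbol\delta}\bar{\mathbf g}_r(\mathbf x_k)\|^2$ for $\boldsymbol\delta\in\mathbb R^3$, and $\boldsymbol\Gamma_t$ likewise. The displacement of the minimum of $\mathcal P_{tr}$ near $\mathbf x_k$ has a term linear in $\mathbf W$ [3], [4], whose covariance is

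$$\tfrac12\sigma_w^2\,\boldsymbol\Gamma^{-1}(v_r\boldsymbol\Gamma_r+v_t\boldsymbol\Gamma_t)\boldsymbol\Gamma^{-1},\qquad \boldsymbol\Gamma=\boldsymbol\Gamma_r+\boldsymbol\Gamma_t .\tag{3}$$

For a single mode, the terms of the other mode are dropped. The *first-order MSE* is the trace of (3), divided by $\epsilon^2$ and summed over $k$.

### B. Review of Multipole Expansions

Let $Y_a$ be real orthonormal spherical harmonics, ordered by their degree $|a|$. Put $\varphi_a(\mathbf x)=\sqrt{4\pi}\,\mathsf j_{|a|}(\|\mathbf x\|)Y_a(\mathbf x/\|\mathbf x\|)$, where $\mathsf j_\ell$ is the spherical Bessel function. Then

$$\varphi_a(\epsilon\mathbf z)=\epsilon^{|a|}\big(h_a(\mathbf z)+O(\epsilon)\big),$$

where the $h_a$ form a homogeneous basis of the harmonic polynomials, starting with the constant $1$. There are $(L+1)^2$ of them with $|a|\le L$. The addition theorems [18] give, near the origin,

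$$\mathbf g_r(\mathbf x)=\sum_a\mathbf a_{r,a}\varphi_a(\mathbf x),\qquad \frac{\sin\|\mathbf x-\mathbf x'\|}{\|\mathbf x-\mathbf x'\|}=\sum_a\varphi_a(\mathbf x)\varphi_a(\mathbf x'),\tag{4}$$

and similarly for $\mathbf g_t$. The vector $\mathbf a_{r,a}$ samples the $a$th outgoing spherical wave on the array.

Let $\mathbf A_r$ collect these vectors for $|a|\le L$. The array has *order $L$* if $\mathbf A_r$ has full column rank. By (F1) below, almost every placement of at least $(L+1)^2$ elements in any open region has order $L$. In that case, with $\mathbf E=\operatorname{diag}(\epsilon^{|a|})$ and $\mathbf h=(h_a)_{|a|\le L}$,

$$\mathbf E^{-1}\mathbf A_r^-\,\mathbf g_r(\epsilon\mathbf z)=\mathbf h(\mathbf z)+O(\epsilon).\tag{5}$$

### C. Review of Further Tools

**(F1)** A nonzero real-analytic function on a connected manifold is generically nonzero. In particular, linearly independent analytic functions evaluated at generic points give a matrix of full rank, as is seen by adding one point at a time.

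**(F2)** Values and gradients at 21 generic points of $\mathbb R^3$ are 84 independent functionals on the polynomials of degree at most 6. This is a case of the Alexander-Hirschowitz theorem [17].

**(F3)** Let $r_k(\mathbf y)=\|\mathbf y-\mathbf z_k\|$, with distinct $\mathbf z_k\in\mathbb R^3$. The products $\prod_{k\in I}r_k^{-1}$, over all subsets $I$, are linearly independent over the rational functions of $\mathbf y$. This follows from Kummer theory, since the $r_k^2$ are distinct irreducible polynomials.

**(F4)** Projections of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior has a closure of measure zero. If the projection of a semialgebraic set has nonempty interior, the set contains the graph of a smooth map on some ball [19].

**(F5)** A continuous map from a sphere in $\mathbb R^N$ to $\mathbb R^{N-1}$ takes equal values at some antipodal pair (Borsuk-Ulam).

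**(F6)** If two parameters are at distance $s$ and their data laws have Kullback-Leibler divergence at most $C$, every estimator has mean squared error at least $cs^2$ at one of them [20, Ch. 2].

## III. Resolution Analysis

First, we identify what the MDM reveals at each power of $\epsilon$. Define the *multipole responses*

$$\Lambda(f,g)\triangleq\sum_{k,l}B_{kl}f(\mathbf z_k)g(\mathbf z_l),\qquad \boldsymbol\Lambda_\gamma(\boldsymbol\theta)\triangleq\big(\Lambda(h_a,h_b)\big)_{|a|+|b|\le\gamma}.$$

They are the point-scatterer analogue of contracted polarization tensors [21]. Since $\mathbf B$ is symmetric, $\boldsymbol\Lambda_\gamma$ has

$$D_{\rm f}(\gamma)=\frac{s(s+1)}{12}+\frac{(\lfloor\gamma/2\rfloor+1)^2}{2},\qquad s=(\gamma+1)(\gamma+2),\tag{6}$$

distinct entries. Indeed, the ordered pairs $(a,b)$ have generating function $(1+x)^2/(1-x)^5$ and so number $s(s+1)/6$.

Under BA, $\mathbf B$ is diagonal and $\Lambda(f,g)$ depends only on the product $fg$. Hence only $D_{\rm b}(\gamma)=\binom{\gamma+3}{3}$ moments are seen. Comparing data with unknowns suggests the exponents

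$$\gamma_{\rm f}\triangleq\min\{\gamma:\nu D_{\rm f}(\gamma)\ge dM\},\qquad \gamma_{\rm b}\triangleq\min\{\gamma:\nu D_{\rm b}(\gamma)\ge dM\}.\tag{7}$$

As $M$ grows, they are asymptotic to $(12dM/\nu)^{1/4}$ and $(6dM/\nu)^{1/3}$. The difficulty is to show that the additional FL responses are independent functions of the unknowns. This is the content of the next theorem, proved in the supplementary material.

**Theorem 1.** *Under the FL model:*

1. *Let $\gamma\ge5+\nu$. The Jacobian of $\boldsymbol\Lambda_\gamma$ is generically injective if and only if $dM\le\nu D_{\rm f}(\gamma)$.*
2. *For any $\gamma$, if $M\le D_{\rm f}(\gamma)$, the Jacobian of $\boldsymbol\Lambda_\gamma$ with respect to $\mathbf t$ alone is generically injective.*
3. *If the Jacobian of $\boldsymbol\Lambda_\gamma$ is generically injective, then $\boldsymbol\Lambda_{\gamma+1}(\boldsymbol\theta)$ determines a generic $\boldsymbol\theta$ within all of $\Omega$, up to relabelling.*

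Secondly, we turn this statement into a resolution law. The Maximum Likelihood (ML) estimator over a compact set minimizes $\|\mathbf K_n-\mathbf K(\boldsymbol\theta)\|$ on that set.

**Theorem 2 (FL model).** *Let $\gamma=\max\{\gamma_{\rm f},5+\nu\}$ and let both arrays have order $\gamma+1$. Let $\boldsymbol\theta_0$ be generic, let $\Theta\subset\Omega$ be any compact neighbourhood of it, and let $\mathcal B$ be a sufficiently small closed ball centred at $\boldsymbol\theta_0$. For all small $\epsilon$ and all $\sigma_w>0$:*

*(a) ML over $\mathcal B$ satisfies* $\ \sup_{\mathcal B}\mathrm{MSE}\le C\min\{1,(\rho\epsilon^{2\gamma})^{-1}\}$.

*(b) ML over $\Theta$ satisfies* $\ \sup_{\mathcal B}\mathrm{MSE}\le C(\rho\epsilon^{2\gamma})^{-1}+C\exp(-c\rho\epsilon^{2\gamma+2})$.

*(c) Suppose $\gamma=\gamma_{\rm f}$, that is, $M\ge39$ for $\mathbb F=\mathbb R$ or $M\ge110$ for $\mathbb F=\mathbb C$. Then every estimator satisfies*

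$$\sup_{\mathcal B}\mathrm{MSE}\ge c\min\{1,(\rho\epsilon^{2\gamma})^{-1}\},\tag{8}$$

*and the trace of the CRB on $\mathbf z_{1:M}$ at $\boldsymbol\theta_0$ is $\asymp(\rho\epsilon^{2\gamma})^{-1}$.*

By (b), the rate in (a) needs no initial guess of the cluster shape once $\rho\ge C\epsilon^{-2\gamma-2}\log(1/\epsilon)$. The BA benchmark requires only a dimension count.

**Theorem 3 (BA model).** *Let $M\ge2$. For any arrays, generic $\boldsymbol\theta_0$, a small ball $\mathcal B$ around it and small $\epsilon$, every estimator satisfies (8) with $\gamma=\gamma_{\rm b}$.*

**Proof of Theorem 2(a), (b).** Apply (5) to both arrays with $L=\gamma+1$:

$$\epsilon^{-1}\mathbf E^{-1}\mathbf A_r^-\,\mathbf K\,(\mathbf A_t^-)^T\mathbf E^{-1}=\big[\Lambda(h_a,h_b)\big]+O(\epsilon).\tag{9}$$

Entry $(a,b)$ on the left is a linear functional of $\mathbf K$ of norm at most $C\epsilon^{-1-|a|-|b|}$. By Theorem 1(1), $\boldsymbol\Lambda_\gamma$ and all maps $C^1$-close to it have uniformly Lipschitz inverses on a fixed open ball $\mathcal B_1$ around $\boldsymbol\theta_0$. Therefore

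$$\|\mathbf K(\boldsymbol\theta)-\mathbf K(\boldsymbol\theta')\|\ge c\,\epsilon^{\gamma+1}\|\boldsymbol\theta-\boldsymbol\theta'\|,\qquad\boldsymbol\theta,\boldsymbol\theta'\in\mathcal B_1.\tag{10}$$

An ML estimate obeys $\|\mathbf K(\hat{\boldsymbol\theta})-\mathbf K(\boldsymbol\theta)\|\le2\|\mathbf W\|$. This gives (a) for $\mathcal B\subset\mathcal B_1$.

Next, the points $\boldsymbol\theta'\in\Theta$ with no relabelling in $\mathcal B_1$ form a compact set. By Theorem 1(3), $\boldsymbol\Lambda_{\gamma+1}$ on this set stays away from $\boldsymbol\Lambda_{\gamma+1}(\boldsymbol\theta_0)$. For small $\mathcal B$ and $\epsilon$, Eq. (9) then gives $\|\mathbf K(\boldsymbol\theta)-\mathbf K(\boldsymbol\theta')\|\ge c\epsilon^{\gamma+2}$ for all $\boldsymbol\theta\in\mathcal B$. ML can select such a $\boldsymbol\theta'$ only if $2\|\mathbf W\|\ge c\epsilon^{\gamma+2}$, which has probability at most $C\exp(-c\rho\epsilon^{2\gamma+2})$. Otherwise (10) applies. Since $\Theta$ is bounded, (b) follows. ∎

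**Proof of Theorem 2(c) and Theorem 3.** Let $(\gamma,D)$ be $(\gamma_{\rm f},D_{\rm f})$ or $(\gamma_{\rm b},D_{\rm b})$. We claim that, for a smooth map $F_\epsilon$,

$$\mathbf K=F_\epsilon\big(\mathbf m_\epsilon(\boldsymbol\theta)\big)+O(\epsilon^{\gamma+1}),\qquad \mathbf m_\epsilon=\mathbf m_0+O(\epsilon)\in\mathbb F^{D(\gamma-1)}.\tag{11}$$

Under BA, this is Taylor's formula for $\mathbf g_r\mathbf g_t^T$, with $\mathbf m_\epsilon$ the moments of $\sum_kt_k\delta_{\mathbf z_k}$ of degree below $\gamma$.

Under FL, take $L=\gamma-1$, and put $\boldsymbol\Phi=[\varphi_a(\mathbf x_k)]_{k,\,|a|\le L}$ and $\mathbf X=[\operatorname{diag}^{-1}(\epsilon\mathbf t)-\Re\mathbf S]^{-1}$. By (4), $\mathbf M^{-1}=\mathbf X^{-1}-j\boldsymbol\Phi\boldsymbol\Phi^T+O(\epsilon^{2\gamma})$ and $\mathbf G_r=\mathbf A_r\boldsymbol\Phi^T+O(\epsilon^\gamma)$, and likewise for $\mathbf G_t$. Hence

$$\mathbf K=\mathbf A_r(\mathbf I-j\mathbf R)^{-1}\mathbf R\,\mathbf A_t^T+O(\epsilon^{\gamma+1}),\qquad\mathbf R=\boldsymbol\Phi^T\mathbf X\boldsymbol\Phi .$$

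The matrix $\mathbf R$ is symmetric and $\mathbb F$-valued, with $R_{ab}=\epsilon^{1+|a|+|b|}(\Lambda(h_a,h_b)+O(\epsilon))$. Deleting its entries with $|a|+|b|\ge\gamma$ changes $\mathbf K$ by $O(\epsilon^{\gamma+1})$. The other entries, rescaled, give (11) with $\mathbf m_0=\boldsymbol\Lambda_{\gamma-1}$.

In both models $M\le\frac25D(\gamma)\le D(\gamma-1)$. Indeed, $D_{\rm f}(\gamma)/D_{\rm f}(\gamma-1)\le16/9$ for $\gamma\ge6$, and $D_{\rm b}(\gamma)/D_{\rm b}(\gamma-1)\le5/2$ for $\gamma\ge2$. So $\partial\mathbf m_0/\partial\mathbf t$ is injective at $\boldsymbol\theta_0$, by Theorem 1(2) under FL and by (F1) under BA. For small $\mathcal B$ and $\epsilon$, two points of $\mathcal B$ with the same $\mathbf m_\epsilon$ therefore satisfy

$$\|\mathbf t-\mathbf t'\|\le C\|\mathbf z_{1:M}-\mathbf z'_{1:M}\|.\tag{12}$$

Let $r$ be the smaller of $(\rho\epsilon^{2\gamma})^{-1/2}$ and the radius of $\mathcal B$. Since $\nu D(\gamma-1)<dM$, (F5) gives points $\boldsymbol\theta_0\pm\mathbf v$, with $\|\mathbf v\|=r$, that have the same $\mathbf m_\epsilon$. By (12), their positions differ by at least $cr$. By (11), their MDMs differ by at most $C\epsilon^{\gamma+1}r$, so the divergence of their laws is at most $C\rho\epsilon^{2\gamma}r^2\le C$. Then (F6) gives (8).

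Finally, let $\mathbf F$ be the FL Fisher matrix at $\boldsymbol\theta_0$. Eq. (10) gives $\mathbf F\succeq c\rho\epsilon^{2\gamma}\mathbf I$. Conversely, take a unit vector $\mathbf v$ in the kernel of the Jacobian of $\mathbf m_\epsilon$. It satisfies $\mathbf v^T\mathbf F\mathbf v\le C\rho\epsilon^{2\gamma}$, and its position part $\mathbf v_z$ has norm at least $c$. The inequality $\mathbf v_z^T\mathbf F^{-1}\mathbf v_z\ge\|\mathbf v_z\|^4/(\mathbf v^T\mathbf F\mathbf v)$ completes the CRB estimate. ∎

The BA obstruction persists when the scattering coefficients are known complex numbers of order $\epsilon$. Applying (F5) to the positions alone gives (8) whenever $2D_{\rm b}(\gamma-1)<3M$, which is again an exponent of order $M^{1/3}$. The FL gain thus comes from the coupling between scatterers, and not from the term $-j$ in (2).

Thirdly, we evaluate TR-MUSIC. Put $\mu(m)=\lceil\sqrt m\rceil-1$ and

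$$\gamma_{\rm m}\triangleq\mu(M)+\mu(M+3).\tag{13}$$

**Theorem 4 (TR-MUSIC).** *Let both arrays have order $\mu(M+3)$ and let $\boldsymbol\theta$ be generic. Under either model, the first-order MSE of the Rx mode, Tx mode and generalized TR-MUSIC is $\asymp(\rho\epsilon^{2\gamma_{\rm m}})^{-1}$ as $\epsilon\to0$.*

**Proof.** Fix $k$ and write $\mu=\mu(M)$, $\mu'=\mu(M+3)$. Apply the functional $\mathcal Lf=\sum_lw_lf(\mathbf z_l)+\boldsymbol\delta^T\nabla f(\mathbf z_k)$ to $\mathbf z\mapsto\mathbf g(\epsilon\mathbf z)$, for either array.

At generic points, the $M$ values are independent on the harmonic polynomials of degree at most $\mu$. Together with the gradient at $\mathbf z_k$, they are independent in degree at most $\mu'$: start from the four functionals at $\mathbf z_k$ and add one point at a time. Thus (5) gives

$$\|\mathbf G\mathbf w\|\ge c\epsilon^{\mu}\|\mathbf w\|,\qquad\|\mathcal L\mathbf g\|\ge c\epsilon^{\mu'}\|(\mathbf w,\boldsymbol\delta)\|.\tag{14}$$

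Conversely, if $\mathcal L$ annihilates the $L^2$ functions $\varphi_a(\epsilon\,\cdot)$ with $|a|<L$, then (4) gives

$$\|\mathcal L\mathbf g\|\le C\epsilon^L\|(\mathbf w,\boldsymbol\delta)\|.\tag{15}$$

*Null-spectrum level.* Since $\mathbf K^-=(\mathbf G_t^T)^-\mathbf M^{-1}\mathbf G_r^-$,

$$\sqrt{v_r}\,\|\mathbf g_r(\mathbf x_k)\|=\sup_{\mathbf w\ne\mathbf 0}\frac{|\mathbf w^T\mathbf M^{-1}\mathbf e_k|}{\|\mathbf G_t\mathbf w\|},$$

where $\mathbf e_k$ is the $k$th coordinate vector. By (14), this is at most $C\epsilon^{-1-\mu}$.

As $\mu^2\le M-1$, some $\mathbf w$ with $w_k=1$, depending only on the positions, annihilates the harmonic polynomials of degree below $\mu$. Then $\mathbf w^T\mathbf B^{-1}\mathbf e_k$ equals $1/t_k$ plus a term free of $\mathbf t$, and so is generically nonzero. The annihilation conditions have full rank. Hence a perturbation of $\mathbf w$ that vanishes with $\epsilon$ satisfies (15) with $L=\mu$ and $\boldsymbol\delta=\mathbf 0$. It follows that $v_r\asymp\epsilon^{-2-2\mu}$, and the same holds for $v_t$.

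*Curvature.* We have $\boldsymbol\delta^T\boldsymbol\Gamma_r\boldsymbol\delta\asymp\epsilon^{-2}\min_{\mathbf w}\|\mathcal L\mathbf g_r\|^2$, and likewise for $\boldsymbol\Gamma_t$. By (14), this is at least $c\epsilon^{2\mu'-2}\|\boldsymbol\delta\|^2$.

For the reverse bound, we need a real unit $\boldsymbol\delta$ and a bounded $\mathbf w$ meeting the $\mu'^2$ conditions for (15) with $L=\mu'$. If $\mu'^2\le M$, any $\boldsymbol\delta$ works. Otherwise a nonzero real solution exists because $\mu'^2<M+3$, and independence of the $M$ values gives $\|\mathbf w\|\le C\|\boldsymbol\delta\|$. The same $\boldsymbol\delta$ serves both arrays. Hence $\operatorname{Tr}\boldsymbol\Gamma^{-1}\asymp\epsilon^{2-2\mu'}$ for each variant, and substitution in (3) proves the claim. ∎

## IV. Numerical Examples

The table evaluates (7) and (13); no simulation is involved.

| Strengths | $M$ | FL, exact | BA, lower bound | TR-MUSIC, both models |
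|---|---|---|---|---|
| lossless | 39 | 6 | 8 | 12 |
| lossless | 68 | 6 | 10 | 16 |
| lossless | 1000 | 14 | 27 | 62 |
| complex | 110 | 7 | 10 | 20 |
| complex | 178 | 7 | 12 | 26 |
| complex | 1000 | 12 | 23 | 62 |

At fixed relative accuracy, each halving of the cluster costs asymptotically about $6\gamma$ dB of SNR. For 68 lossless scatterers, this is 36 dB under FL, at least 60 dB under BA, and 96 dB for the first-order TR-MUSIC error. The FL upper bound is already strictly better than the BA lower bound for $M\ge22$ in the lossless case and $M\ge49$ in the complex case.

The mechanism is visible in degree two. With $\zeta_1,\zeta_2$ the first two coordinate functions,

$$\Lambda(1,\zeta_1\zeta_2)-\Lambda(\zeta_1,\zeta_2)=\sum_{k<l}B_{kl}\,(\mathbf z_k-\mathbf z_l)_1(\mathbf z_k-\mathbf z_l)_2 .$$

Under BA the right side vanishes, so two responses repeat one moment. Under FL their difference is a further measurement at the same power of $\epsilon$.

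## V. Conclusions

For generic 3-D clusters scaled as in (2), multiple scattering lowers the resolution exponent from order at least $M^{1/3}$ to order $M^{1/4}$. The FL exponent equals a parameter count for $M\ge39$ (lossless) and $M\ge110$ (complex). The first-order exponent of TR-MUSIC does not change, so its indifference to the scattering model is a property of the algorithm.

The results are asymptotic in $\epsilon$ at fixed $M$. Their constants depend on the cluster and the arrays, have not been quantified, and deteriorate as the scatterers weaken. Exactness for smaller $M$, the 2-D case and an efficient substitute for the nonconvex ML search remain open.

## Supplementary Material: Proof of Theorem 1

Every minor considered below is a ratio of real-analytic functions on the connected manifold of all $(\mathbf z_{1:M},\mathbf t)$ with distinct positions. By (F1), it is generically nonzero if it is nonzero at one point.

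### A. Adding Weak Scatterers

Fix a cluster $\boldsymbol\theta$, called the *background*, and let $\mathbf h=(h_a)_{|a|\le\gamma}$. The induced charges and the total field are

$$\mathbf q_k=\sum_lB_{kl}\mathbf h(\mathbf z_l),\qquad \mathbf u(\mathbf y)=\mathbf h(\mathbf y)+\sum_k\frac{\mathbf q_k}{r_k(\mathbf y)}.\tag{16}$$

Add $m$ scatterers at points $\mathbf y_i$ with strengths $s_i$. By the Schur complement formula, the matrix $[\Lambda(h_a,h_b)]$ increases by

$$\sum_is_i\,\mathbf u(\mathbf y_i)\mathbf u(\mathbf y_i)^T$$

plus an analytic remainder of second order in the $s_i$.

Evaluate the Jacobian at $s_1=\dots=s_m=s\in\mathbb R$, divide the columns of the $\mathbf y_i$ by $s$, and let $s\to0$. The background columns tend to those of the background alone. The columns of the $i$th new scatterer tend to

$$\mathbf u\mathbf u^T\ \ (\text{and }j\mathbf u\mathbf u^T\text{ if }\mathbb F=\mathbb C),\qquad \mathbf u\,\partial_\alpha\mathbf u^T+\partial_\alpha\mathbf u\,\mathbf u^T,\quad\alpha=1,2,3,\tag{17}$$

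evaluated at $\mathbf y_i$ and truncated to $|a|+|b|\le\gamma$. If all the limiting columns are independent, the enlarged cluster has an injective Jacobian for small $s\neq0$.

We first treat $\mathbf u$ and $\partial_\alpha\mathbf u$ as free vectors, with an argument in the spirit of the Terracini method for secant varieties [22]. We then show that a sufficiently populated background makes them behave as free vectors.

### B. Two Lemmas

**Lemma 1.** *Let $m\ge2\nu+3$, and let $\mathcal F$ be a real space of symmetric matrices in $\mathbb F^{n\times n}$ with dimension $dm$. For almost all $\mathbf u_i,\mathbf w_{i\alpha}\in\mathbb F^n$, the following $m$ blocks of $d$ real functionals are jointly independent on $\mathcal F$:*

$$\mathbf Q\mapsto\big(\mathbf u_i^T\mathbf Q\mathbf u_i,\ \Re(\mathbf w_{i1}^T\mathbf Q\mathbf u_i),\ \Re(\mathbf w_{i2}^T\mathbf Q\mathbf u_i),\ \Re(\mathbf w_{i3}^T\mathbf Q\mathbf u_i)\big)\in\mathbb F\times\mathbb R^3 .$$

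**Proof.** All statements below hold for almost all choices of the vectors. Suppose the determinant of the functionals vanishes identically, so that they have a common zero $\mathbf Q_0\neq\mathbf 0$.

Fix $i$ and let $\mathcal F'$ be the common kernel of the other blocks. It has dimension at least $d$ and does not depend on block $i$. The map $\mathbf Q\mapsto\mathbf u_i^T\mathbf Q\mathbf u_i$ sends $\mathcal F'$ onto $\mathbb F$. For $\mathbb F=\mathbb C$, this holds because the ratio of two $\mathbb R$-independent quadratic forms cannot be real on an open set.

Consider $\mathcal V=\{\mathbf v\in\mathcal F'\mathbf u_i:\mathbf u_i^T\mathbf v=0\}$. The three functionals $\Re(\mathbf w_{i\alpha}^T\mathbf v)$ have rank $\min\{3,\dim\mathcal V\}$ on it. Thus either block $i$ is independent on $\mathcal F'$, or its vanishing on $\mathcal F'$ forces $\mathbf Q\mathbf u_i=\mathbf 0$.

By symmetry, the first alternative holds for every $i$ or for none. If it held for every $i$, no block could enter a linear relation, contrary to our assumption. Hence $\mathbf Q_0\mathbf u_i=\mathbf 0$ for all $i\le m$.

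Take one more vector $\mathbf u_{m+1}$ and define

$$\mathcal F_i=\{\mathbf Q\in\mathcal F:\mathbf Q\mathbf u_1=\dots=\mathbf Q\mathbf u_i=\mathbf 0\},\qquad p_i=\dim\mathcal F_{i-1}-\dim\mathcal F_i=\dim(\mathcal F_{i-1}\mathbf u_i).$$

Since $\mathcal F_m\ne\{\mathbf 0\}$, we have $p_i\ge1$ for $i\le m+1$. The space $\mathcal F_{i-1}\mathbf u_{i+1}$ has dimension $p_i$ and does not depend on $\mathbf u_i$, so $\mathbf u_i^T$ does not vanish on it. However, $\mathbf u_i^T$ vanishes on its subspace $\mathcal F_i\mathbf u_{i+1}$, because the matrices are symmetric. Thus $p_{i+1}\le p_i-1$, and

$$dm\ge p_1+\dots+p_{m+1}\ge(m+1)(m+2)/2 .$$

This is false for $d=4$, $m\ge5$, and for $d=5$, $m\ge7$. ∎

**Lemma 2.** *Let $V$ be a finite-dimensional real space. Let $P(\mathbf u;\mathbf w_1,\mathbf w_2,\mathbf w_3)$ be a nonzero real polynomial on $V^4$, homogeneous of degree $e$ in $\mathbf u$ and alternating trilinear in the $\mathbf w_\alpha$. Let $\mathbf u(\mathbf y)$ have the form in (16), with $\mathbf h$ a $V$-valued polynomial. Suppose that no four $\mathbf z_k$ are coplanar and that the $\mathbf q_k$ still span $V$ after any $e+2$ are deleted. Then $P(\mathbf u;\partial_1\mathbf u,\partial_2\mathbf u,\partial_3\mathbf u)$ does not vanish identically in $\mathbf y$.*

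**Proof.** Let $\widetilde P$ be the $(e+3)$-linear form obtained by polarizing $P$ in $\mathbf u$. It is nonzero on some tuple of $\mathbf q_k$ with distinct indices. To see this, start from any tuple on which it is nonzero and replace the entries one at a time, since the unused $\mathbf q_k$ always span $V$. Let $I$ be the resulting set of $e+3$ indices.

We have

$$\partial_\alpha\mathbf u=\partial_\alpha\mathbf h-\sum_k\frac{\mathbf q_k}{r_k}\,\frac{(\mathbf y-\mathbf z_k)_\alpha}{r_k^2}.$$

Expand $P(\mathbf u;\partial_1\mathbf u,\partial_2\mathbf u,\partial_3\mathbf u)$ in the products of (F3). The product $\prod_{k\in I}r_k^{-1}$ arises only when the $e+3$ arguments receive the indices of $I$ once each. Its rational coefficient is

$$-e!\sum_{\substack{i<k<l\\ i,k,l\in I}}\widetilde P\big(\mathbf q_{I\setminus\{i,k,l\}};\mathbf q_i,\mathbf q_k,\mathbf q_l\big)\,\frac{\det[\mathbf y-\mathbf z_i,\ \mathbf y-\mathbf z_k,\ \mathbf y-\mathbf z_l]}{r_i^2r_k^2r_l^2}.\tag{18}$$

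Choose a triple for which the factor $\widetilde P$ is nonzero. Let $\mathbf c$, $R$ and $\mathbf n$ be the circumcentre, circumradius and unit normal of its triangle. Multiply (18) by $\prod_{k\in I}r_k^2$ and evaluate the resulting polynomial at $\mathbf y=\mathbf c+jR\mathbf n$. For any index $k$,

$$r_k^2=\|\mathbf c-\mathbf z_k\|^2-R^2+2jR\,\mathbf n^T(\mathbf c-\mathbf z_k).$$

This vanishes for the three chosen indices and, by non-coplanarity, for no other. Hence only the chosen term survives. Its determinant equals $\pm2jR$ times the area of the triangle, which is nonzero. So (18) is nonzero, and (F3) finishes the proof. ∎

### C. Proof of Part 1

Necessity is a dimension count. Call $M$ *$\gamma$-regular* if the Jacobian of $\boldsymbol\Lambda_\gamma$ for $M$ scatterers is generically injective. This property persists when $\gamma$ increases.

For $n\le(\gamma+1)^2$, let $D(\gamma,n)$ count the unordered pairs with $|a|+|b|\le\gamma$ among the first $n$ polynomials $h_a$. A symmetric matrix over $\mathbb F$ supported on these pairs is called *admissible*.

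**Extension step.** *Suppose that $M_0$ is $\gamma$-regular and that*

$$M_0\ge\nu n+2\nu+5,\qquad M_1\triangleq\lfloor\nu D(\gamma,n)/d\rfloor\ge M_0+2\nu+3 .$$

*Then every $M\in[M_0,M_1]$ is $\gamma$-regular.*

Take a generic background of $M_0$ scatterers, and keep the first $n$ components of $\mathbf q_k$ and $\mathbf u$. Any $\nu n$ of the $\mathbf q_k$ form a real basis of $\mathbb F^n$. Indeed, for weak strengths $\mathbf q_k$ equals $t_k\mathbf h(\mathbf z_k)$ to leading order, and the vectors $t\mathbf h(\mathbf z)$ span $\mathbb F^n$ over $\mathbb R$.

Put $m=M_1-M_0$. Under the pairing $\Re\operatorname{Tr}(\mathbf Q\,\cdot)$, the admissible $\mathbf Q$ that annihilate the background columns form a real space of dimension at least $\nu D(\gamma,n)-dM_0\ge dm$. Let $\mathcal F$ be a subspace of dimension $dm$.

The determinant of the functionals in Lemma 1 is a nonzero polynomial. As a function of one block, it is homogeneous of degree $e=2\nu+3$ in $\mathbf u_i$ and alternating trilinear in the $\mathbf w_{i\alpha}$. Start from a point where it is nonzero. By Lemma 2, we can replace the blocks one at a time by actual values $(\mathbf u,\partial_1\mathbf u,\partial_2\mathbf u,\partial_3\mathbf u)(\mathbf y_i)$ and keep it nonzero.

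The columns (17) of these $m$ scatterers are therefore independent modulo the background columns. The same is true for any subset of the $m$ scatterers, which proves the extension step.

**Starting point.** The products $h_ah_b$ with $|a|+|b|\le6$ span all polynomials of degree at most 6. Following Calderón [23], write a real vector $\boldsymbol\xi$ as $\boldsymbol\zeta+\boldsymbol\zeta^*$ with $\boldsymbol\zeta^T\boldsymbol\zeta=0$. The binomial theorem then expands each power of $\boldsymbol\xi^T\mathbf z$ into products of two harmonic polynomials.

With an empty background we have $\mathbf u=\mathbf h$. So (17) and (F2) show that every $M\le21$ is 6-regular for $\mathbb F=\mathbb R$.

**Iteration.** There are $2\ell+1$ polynomials $h_a$ of degree $\ell$. Counting pairs gives the following extension steps, to be read downwards.

| $\gamma$ | $n$ | $D(\gamma,n)$ | $M_0\to M_1$, $\mathbb F=\mathbb R$ | $M_0\to M_1$, $\mathbb F=\mathbb C$ |
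|---|---|---|---|---|
| 6 | 14 | 105 | 21 → 26 | |
| 6 | 19 | 163 | 26 → 40 | |
| 6 | 25 | 217 | 32 → 54 | 59 → 86 |
| 6 | 36 | 261 | 43 → 65 | |
| 6 | 49 | 274 | 56 → 68 | |
| 7 | 36 | 379 | 43 → 94 | 81 → 151 |
| 7 | 64 | 446 | 71 → 111 | 137 → 178 |

The last column starts from the real result for $M\le68$. Real regularity implies complex regularity, because at real strengths the extra Jacobian columns are $j$ times independent real columns. Since $D_{\rm f}(6)=274$ and $D_{\rm f}(7)=446$, the table proves Part 1 for $5+\nu\le\gamma\le7$.

For $\gamma\ge8$, use induction with $n=(\gamma+1)^2$ and $M_0=\lfloor\nu D_{\rm f}(\gamma-1)/d\rfloor$. By (6),

$$D_{\rm f}(\gamma-1)\ge\gamma^2n/12\ge5n+27,$$

which gives the first condition of the extension step. The second follows from

$$D_{\rm f}(\gamma)-D_{\rm f}(\gamma-1)\ge(2\gamma+1)+3(2\gamma-1)\ge62 .\qquad∎$$

### D. Proof of Part 2

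Let $n=(\gamma+1)^2$. For $M\le n$, use (17) with an empty background. The first rows of the matrices $\mathbf h\mathbf h^T$ are the vectors $\mathbf h(\mathbf y_i)^T$, which are independent by (F1).

Now suppose the claim holds for some $M$ with $n\le M<D_{\rm f}(\gamma)$, and take a generic background of that size. Its strength columns are $\mathbf q_k\mathbf q_k^T/t_k^2$. The $\mathbf q_k$ span $\mathbb F^n$ over $\mathbb F$, again by the weak-strength limit.

Choose an admissible $\mathbf Q\neq\mathbf 0$ with $\mathbf q_k^T\mathbf Q\mathbf q_k=0$ for all $k$. Since the $\mathbf q_k$ span, $\mathbf q_k^T\mathbf Q\mathbf q_l\ne0$ for some $k\ne l$. Twice this number is the coefficient of $(r_kr_l)^{-1}$ in $\mathbf u^T\mathbf Q\mathbf u$. By (F3), $\mathbf u^T\mathbf Q\mathbf u\neq0$ at some point $\mathbf y$. A weak scatterer there adds a strength column independent of the others over $\mathbb F$, so the claim holds for $M+1$. ∎

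### E. Proof of Part 3

We use the conformal covariance of the Laplace equation. For a unit vector $\mathbf p\in\mathbb R^3$, let $\mathbf v(\mathbf z)=2(\mathbf p^T\mathbf z)\mathbf z-\|\mathbf z\|^2\mathbf p$ and $\beta_k=\mathbf p^T\mathbf z_k$. Define a vector field $X$ on $\Omega$ by

$$X\mathbf z_k=\mathbf v(\mathbf z_k),\qquad Xt_k=2\beta_kt_k .$$

Direct expansion gives $X\|\mathbf z_k-\mathbf z_l\|=(\beta_k+\beta_l)\|\mathbf z_k-\mathbf z_l\|$. Therefore $X(\mathbf B^{-1})_{kl}=-(\beta_k+\beta_l)(\mathbf B^{-1})_{kl}$ for all $k,l$, and so $XB_{kl}=(\beta_k+\beta_l)B_{kl}$. It follows that

$$X\Lambda(f,g)=\Lambda(Tf,g)+\Lambda(f,Tg),\qquad Tf\triangleq\mathbf v^T\nabla f+(\mathbf p^T\mathbf z)f .\tag{19}$$

If $f$ is harmonic and homogeneous of degree $\ell$, then

$$Tf=(2\ell+1)(\mathbf p^T\mathbf z)f-\|\mathbf z\|^2\,\mathbf p^T\nabla f .$$

The two terms have the same Laplacian, $(4\ell+2)\mathbf p^T\nabla f$, so $Tf$ is harmonic of degree $\ell+1$. Hence $X\boldsymbol\Lambda_\gamma$ is a fixed linear function of $\boldsymbol\Lambda_{\gamma+1}$.

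Now consider the clusters at which $\boldsymbol\Lambda_\gamma$ has an injective Jacobian and all $B_{kk}\neq0$. They form an open semialgebraic set of full measure. Suppose Part 3 fails. By (F4), there is a smooth map $\Psi$ from a ball in this set into $\Omega$ such that

$$\boldsymbol\Lambda_{\gamma+1}\circ\Psi=\boldsymbol\Lambda_{\gamma+1},$$

while $\Psi(\boldsymbol\theta)$ is never a relabelling of $\boldsymbol\theta$.

By the chain rule, $\mathrm d\Psi$ is invertible and the Jacobian $\mathbf J'$ of $\boldsymbol\Lambda_\gamma$ at $\boldsymbol\theta'=\Psi(\boldsymbol\theta)$ is injective. Moreover,

$$\mathbf J'\,\mathrm d\Psi\,X(\boldsymbol\theta)=(X\boldsymbol\Lambda_\gamma)(\boldsymbol\theta)=(X\boldsymbol\Lambda_\gamma)(\boldsymbol\theta')=\mathbf J'X(\boldsymbol\theta').$$

Thus $\mathrm d\Psi\,X=X\circ\Psi$. Consequently, if $\Psi$ preserves a function $F$, it also preserves $XF$. In particular, it preserves $X^i\Lambda(1,1)$ for every $i$ and every $\mathbf p$.

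The function $\omega_s(\mathbf z)=\|\mathbf p-s\mathbf z\|^{-1}$ satisfies $\omega_0=1$ and

$$\partial_s\omega_s=T\omega_s=(\mathbf p^T\mathbf z-s\|\mathbf z\|^2)\,\omega_s^3 .$$

By (19), $\sum_is^iX^i\Lambda(1,1)/i!=\Lambda(\omega_s,\omega_s)$ for small $s$. Putting $\mathbf y=\mathbf p/s$, we obtain

$$\sum_{k,l}\frac{B_{kl}}{\|\mathbf y-\mathbf z_k\|\,\|\mathbf y-\mathbf z_l\|}=\sum_{k,l}\frac{B'_{kl}}{\|\mathbf y-\mathbf z'_k\|\,\|\mathbf y-\mathbf z'_l\|}$$

for all large $\mathbf y$. By analyticity, the identity holds everywhere outside the two finite clusters.

The left side is unbounded near each $\mathbf z_k$, since $B_{kk}\ne0$. So the positions agree after relabelling. The leading singularities give $B_{kk}=B'_{kk}$, and (F3) gives $B_{kl}=B'_{kl}$ for $k\neq l$. Thus $\mathbf B=\mathbf B'$ and $\mathbf t=\mathbf t'$, contradicting the choice of $\Psi$. ∎
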